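# Asynchronous ADMM with Non-Convex Constraints: Slow and Failed Workers Have Exponentially Decaying Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous methods for networked problems such as optimal power flow are meant to keep slow workers from holding up the others. Their guarantees under non-convex constraints nevertheless depend on every worker making progress. We give a variant of the asynchronous ADMM of Guo, Hug and Tonguz whose guarantee is local. Assume a constraint qualification and a nearly feasible start. Then the KKT residue of each region is at most $\varepsilon$ in all but $O(\varepsilon^{-2})$ communication rounds, where rounds are counted only among workers within graph distance $O(\log(1/\varepsilon))$ of that region. All other workers may be arbitrarily slow or stop forever. The parameters are constant and independent of the delays. No second-order condition is used, and nothing is assumed about the iterates. We also show that, under the same constraint qualification, the original iteration can fail for every choice of its parameters.

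## 1. Introduction

Many tasks in power system operation are divided among $K\ge2$ regions that form a connected graph. After the boundary variables are duplicated, they take the form
$$
\min_x\ f(x)=\sum_k f_k(x_k)\quad\text{s.t.}\quad x_k\in\mathcal X_k,\qquad A_{k,l}x_k=A_{l,k}x_l\ \text{ for every link }\{k,l\}. \tag{1}
$$
The sets $\mathcal X_k$ contain the network equations and operating limits, and are non-convex. Each region has one worker, which communicates only with its neighbors.

Guo, Hug and Tonguz [1] proposed an asynchronous ADMM for (1). Their Theorem 1 states that its limit points are KKT points. It gives no rate, and it has two kinds of restriction.

The first concerns the constraints. The theorem assumes bounded multipliers and Lipschitz subgradients of $f_k$ plus the indicator of $\mathcal X_k$. Wherever a constraint is active, this subdifferential contains a ray. The Lipschitz bound used in the proof is therefore an assumption about the iterates rather than the data.

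The second concerns time. Every worker must update once in every $\omega$ iterations, and a proximal weight must grow like $\omega^2$. One slow worker thus sets the step size of the whole network, and one failed worker voids the theorem everywhere. Allowing unbounded delays would not by itself cure this, because a bound counted in network-wide rounds still runs on the clock of the slowest worker.

We modify the iteration and prove a guarantee that runs on a local clock. Let $\Gamma_k$ be the KKT residue of region $k$. For every execution, every $k$ and every radius $D$,
$$
\sum_{j\ge1}\ \sup_{\text{round } j}\ \big(\Gamma_k-\Theta q^{D}\big)_+^2\le\Theta^2 ,
$$
where a round involves only the links of workers within distance $D$ of $k$. The rate $q<1$ depends only on the conditioning of the constraints, and $\Theta$ can be taken of order $K^2$. The case $D=\infty$ gives the conclusion of [1] without a delay bound. The main contribution is the case of finite $D$, which requires nothing of distant workers.

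Section 2 discusses earlier work. Section 3 recalls ADMM, and Section 4 presents the new iteration. Section 5 states the theorem, and Section 6 derives it from three lemmas proved in the appendices. Section 7 treats AC optimal power flow (OPF), and Section 8 concludes.

## 2. Related Works

Asynchronous ADMM for smooth non-convex costs was analyzed under bounded delays in [2]. Unbounded delays and delay-free parameters have been treated for coordinate methods [3, 4]. Rates expressed through local delays are known for convex consensus [5]. These works do not cover non-convex coupling constraints.

For such constraints, Sun and Sun [6] gave a synchronous two-level ADMM with complexity $O(\varepsilon^{-4})$. Lin, Yang, Chen and Ma [7] recently proved an $O(\varepsilon^{-2})$ bound for synchronous fixed-penalty ADMM on composite problems over a prox-regular set, under a subtransversality condition. The asynchronous method of multipliers of Farina et al. [8] updates its multipliers only after a network-wide logical AND, so one stopped worker blocks them. The asynchronous sensitivity-based method of [9] assumes bounded delays.

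Any synchronous method can be run on an asynchronous network by waiting for all neighbors [10]. A worker then cannot get more than $D$ iterations ahead of a worker at distance $D$. If the latter fails at the start, an $O(\varepsilon^{-2})$ bound certifies accuracy $\varepsilon$ only for $D$ of order $\varepsilon^{-2}$. We need $D$ of order $\log(1/\varepsilon)$. Guarantees of this kind are called failure locality in distributed computing [11]. We know of no earlier one for problem (1).

Several ideas below are borrowed.

- Minimizing an augmented Lagrangian in both the primal and dual variables is due to Di Pillo and Grippo [12]. We replace their gradient penalty by a regularized gap function in the sense of Fukushima [13].
- Conjugation by exponential weights is the Combes–Thomas argument [14].
- Shin, Anitescu and Zavala [15] proved exponential decay of the sensitivity of *solutions* of graph-structured programs, using a strong second-order condition. Our estimate concerns *residues*, holds away from solutions, and is purely first-order.

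## 3. Synchronous Distributed ADMM

Let $A_k$ stack the matrices $A_{k,l}$ over the neighbors $l$ of $k$, and let $A=\operatorname{diag}(A_k)$. Stack the multipliers $\lambda_{k,l}$ and boundary values $z_{k,l}$ in the same way. Let $P$ be the orthogonal projector onto $\mathcal Z=\{z:z_{k,l}=z_{l,k}\}$, and put $Q=I-P$ and $B=QA$. Thus
$$
(Bx)_{k,l}=\tfrac12(A_{k,l}x_k-A_{l,k}x_l),\qquad (P\lambda)_{k,l}=\tfrac12(\lambda_{k,l}+\lambda_{l,k}).
$$
Write $\mathcal X=\prod_k\mathcal X_k$, and let $N$ denote the limiting normal cone [16]. The KKT conditions of (1) are
$$
0\in\nabla f(x)+A^\top\lambda+N_{\mathcal X}(x),\qquad Bx=0,\qquad P\lambda=0. \tag{2}
$$
ADMM with penalty $\rho>0$ and proximal weight $\alpha\ge0$ repeats
$$
\begin{aligned}
x_k&\leftarrow\arg\min_{x\in\mathcal X_k}\ f_k(x)+\langle\lambda_k,A_kx\rangle+\tfrac\rho2\|A_kx-z_k\|^2,\\
\lambda_k&\leftarrow\lambda_k+\rho(A_kx_k-z_k),\\
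z_{k,l}&\leftarrow\frac{\lambda_{k,l}+\lambda_{l,k}+\rho A_{k,l}x_k+\rho A_{l,k}x_l+\alpha z_{k,l}}{2\rho+\alpha}.
\end{aligned}\tag{3}
$$

## 4. Asynchronous Distributed ADMM

In Algorithm 1 of [1], a worker proceeds as soon as one neighbor has reported. It applies the last line of (3) only on links with new information. Under the assumptions of Section 5, this iteration cannot be repaired by tuning.

**Proposition 1.** *There is a four-worker problem on compact smooth manifolds that satisfies Assumptions 1–3 below and has the following property. For every $\rho>0$ and $\alpha\ge0$, Algorithm 1 of [1] has bounded runs, starting arbitrarily close to a KKT point, none of whose limit points $(x,z,\lambda)$ satisfies both (2) and $z=Ax$. In these runs all subproblems are solved exactly, every worker updates in every time slot, and messages are delayed by at most three slots.*

The proof is in Appendix E. The proposition does not contradict the theorem of [1], which assumes Lipschitz subgradients and does not model transmission delay.

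Our variant keeps the splitting and the content of the messages. It has three parameters $R,\beta,\rho$. The multiplier $\lambda_k$ stays in the box $\Lambda_k$ of vectors with entries in $[-R,R]$. The message from $k$ to $l$ is
$$
v_{k,l}=(\sqrt\rho\,A_{k,l}x_k,\ \lambda_{k,l}).
$$
For each link, worker $k$ stores the last message read, $\hat v_{l,k}$, and the last message sent, $\bar v_{k,l}$. It also stores a *record* $r_{k,l}$, the coordinatewise maximum of $|v_{k,l}-\bar v_{k,l}|$ since that message was sent. With the index $i$ running over the coordinates of all its links, define
$$
H_k(x,\lambda)=2\sum_i\max\big\{r_{k,i}^2,\ (v_{k,i}(x,\lambda)-\bar v_{k,i})^2\big\}=H_k^x(x)+H_k^\lambda(\lambda).
$$
The two parts collect the primal and dual coordinates. This convex term charges a worker only for moving farther from its last report than it has already been.

**Algorithm 1 (worker $k$).** Start from $x_k^0\in\mathcal X_k$, $\lambda_k=0$, $r_k=0$ and $\bar v_k=v_k$. The initial $v_{k,l}$ is message number $0$ and is available to $l$ from the outset. Repeat the following *update*.

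1. From each neighbor that has an unread message, read the oldest one. For every neighbor $l$, set $(\sqrt\rho\,\hat z_{k,l},\hat\mu_{k,l})=\frac12(v_{k,l}+\hat v_{l,k})$.
2. Compute the predictor
$$
y_k=\arg\min_{y\in\mathcal X_k}\ f_k(y)+\langle\lambda_k,A_ky\rangle+\tfrac\beta2\|y-x_k\|^2,\qquad d_k=x_k-y_k. \tag{4}
$$
3. Let $x_k^+$ minimize $U_k+H_k^x$ over $\mathcal X_k$, and let $\lambda_k^+$ minimize $V_k+H_k^\lambda$ over $\Lambda_k$, where
$$
\begin{aligned}
U_k(x)&=2f_k(x)+\langle2\lambda_k-\hat\mu_k,A_kx\rangle+\tfrac\rho2\|A_kx-\hat z_k\|^2-\beta\langle d_k,x\rangle+2\beta\|x-x_k\|^2,\\
V_k(\lambda)&=\langle A_k(x_k+d_k)-\hat z_k+\hat\mu_k,\lambda\rangle+2\|\lambda-\lambda_k\|^2.
\end{aligned}\tag{5}
$$
4. Set $(x_k,\lambda_k)\leftarrow(x_k^+,\lambda_k^+)$. Then set $r_k\leftarrow\max\{r_k,|v_k-\bar v_k|\}$ coordinatewise.
5. To each neighbor $l$ read in step 1, send $v_{k,l}$, and set $\bar v_{k,l}\leftarrow v_{k,l}$ and $r_{k,l}\leftarrow0$.

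An update solves two regional problems. The $\lambda$-step splits into scalar piecewise quadratic problems. A worker may wait for one neighbor, as in [1], or not wait at all. It never has to decide whether a silent neighbor has failed.

## 5. Convergence Analysis

Number the completed updates $\nu=1,2,\dots$ in order of completion. Let $w^\nu=(x^\nu,\lambda^\nu)$ be the state after $\nu$ of them. Messages on a link are delivered in order. We assume nothing else about timing: any computation or transmission may take arbitrarily long or never finish.

**Definition 1 (local rounds).** Fix a worker $k$ and $D\in\{0,1,\dots,\infty\}$. Put $\nu_0=0$. Let $\nu_{j+1}$ be the first count by which every worker within distance $D$ of $k$ has sent, after $\nu_j$, a message on each of its links. Put $\nu_{j+1}=\infty$ if this never happens. The $j$-th *$(k,D)$-round* is $\mathcal I_j=\{\nu:\nu_j\le\nu<\nu_{j+1}\}$. A supremum over an empty round is $0$.

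**Definition 2 (residue).** With $d_k$ given by (4) at the state $w$, let
$$
\Gamma_k(w)=\beta\|d_k\|+\|(Bx)_k\|+\|(P\lambda)_k\|.
$$
The optimality condition of (4) is $\beta d_k\in\nabla f_k(y_k)+A_k^\top\lambda_k+N_{\mathcal X_k}(y_k)$. So $\Gamma_k$ measures all three conditions in (2) in region $k$, using the true current values of its neighbors.

**Assumption 1.** There are constants $a,G\ge1$ and $m,L,\eta>0$ such that, for every $k$:

- $A_k$ has at most $m$ rows, and $\|A_k\|\le a$.
- On the convex hull of $\mathcal X_k$, the gradient $\nabla f_k$ is $L$-Lipschitz and $\|\nabla f_k\|\le G$. Also $\max_{\mathcal X_k}f_k-\min_{\mathcal X_k}f_k\le G$.
- $\mathcal X_k$ is compact and prox-regular:
$$
\langle n,x'-x\rangle\le\tfrac\eta2\|n\|\,\|x'-x\|^2\qquad\big(x,x'\in\mathcal X_k,\ n\in N_{\mathcal X_k}(x)\big). \tag{6}
$$

This covers the compact smooth manifolds of [1]. It also allows inequality constraints.

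**Assumption 2.** There are $\sigma\in(0,1]$ and $\delta>0$ with the following property. If $x,y\in\mathcal X$, $\|Bx\|\le\delta$ and $\max_k\|x_k-y_k\|\le\delta$, then
$$
\sigma\|u\|\le\|A^\top u+n-n'\|+\eta\Big(\sum_k\|n_k'\|^2\|x_k-y_k\|^2\Big)^{1/2} \tag{7}
$$
for all $u\in\mathcal Z^\perp$, $n\in N_{\mathcal X}(x)$ and $n'\in N_{\mathcal X}(y)$.

This is a quantitative form of the linear independence constraint qualification (LICQ). Section 7 derives it from the usual one.

**Assumption 3.** $\|Bx^0\|\le\delta/2$.

Every feasible point qualifies. Some condition of this kind is necessary, because Assumptions 1 and 2 allow (1) to be infeasible.

**Assumption 4.** In (4) and in the $x$-step, the solver returns a local minimizer whose objective value is at most the value at $x_k$.

Global solutions are not required. For our parameters the predictor is nevertheless unique (Appendix A), so $\Gamma_k$ is well defined.

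We call $a,m,G,L,\eta,\sigma,\delta$ the *local constants*.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. There are $c,C\ge1$, depending only on the local constants, such that the following is true. Choose*
$$
R\ge c\sqrt K,\qquad \beta\ge cR,\qquad \rho\ge c\sqrt K\,\beta, \tag{8}
$$
*and put $\Theta=C\beta\rho\sqrt K$ and $q=1-\sigma/(100a)$. Then, for every execution of Algorithm 1, every worker $k$ and every $D\le\infty$, the $(k,D)$-rounds satisfy*
$$
\sum_{j\ge1}\ \sup_{\nu\in\mathcal I_j}\big(\Gamma_k(w^\nu)-\Theta q^D\big)_+^2\le\Theta^2. \tag{9}
$$
*In particular:*

1. *Let $0<\varepsilon\le\Theta$ and $D=\lceil(100a/\sigma)\ln(2\Theta/\varepsilon)\rceil$. At most $1+4\Theta^2/\varepsilon^2$ of the $(k,D)$-rounds contain a state with $\Gamma_k>\varepsilon$.*
2. *If every worker within distance $D$ of $k$ sends infinitely many messages on each of its links, then $\limsup_\nu\Gamma_k(w^\nu)\le\Theta q^D$, whichever other workers or links stop.*
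3. *If every link carries infinitely many messages, then all residues tend to zero. The iterates are bounded, and every limit point satisfies (2).*

Equality in (8) gives $\Theta=O(K^2)$, so the radius in part 1 is $O(\log(K/\varepsilon))$.

Part 1 also bounds elapsed time. Suppose that within distance $D+1$ of $k$, updates and transmissions each take time at most $T$, and no worker idles while it has an unread message. A worker that has sent message $n$ on a link sends message $n+1$ after at most two further transmissions, each followed by at most two updates. A round therefore lasts at most $6T$. Hence the total time during which $\Gamma_k>\varepsilon$ is at most
$$
6T\,(1+4\Theta^2/\varepsilon^2),
$$
regardless of the speed of the rest of the network.

**Example.** The local constants can stay fixed while the diameter grows. On a ring, let
$$
\mathcal X_k=\{(\xi,\xi',\zeta):\ \xi'=\varphi_k(\xi,\zeta),\ |\xi|\le2,\ |\zeta|\le1\},
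$$
and equate $\xi'$ of each worker with $\xi$ of the next. Suppose that $|\varphi_k|\le1$, $|\partial_\xi\varphi_k|\le\frac12$, and that $\varphi_k$ and $f_k$ are uniformly bounded in $C^2$.

For $\delta=\frac14$, the bound on $\xi$ is inactive at the points in Assumption 2. So $(1,\partial_\xi\varphi_k,0)$ is orthogonal to all normals there. Taking blockwise inner products with these vectors gives (7) with $\sigma=0.3$ and with $\eta$ independent of $K$. Thus only $O(\log(K/\varepsilon))$ of the $K$ workers affect the time bound of a given region, whatever the costs are.

## 6. Proof of Theorem 1

Throughout, $O(\cdot)$ hides only local constants, and $c$ is taken large in terms of them. Put $M=G+a\sqrt m\,R$. By (8),
$$
M/\beta=O(1/c),\qquad 1/\beta\le1/c,\qquad \beta/\rho\le1/c,\qquad K\le\rho/c,\qquad \sqrt K R\le\rho/c. \tag{10}
$$

Define the gap function
$$
\Psi_k(x_k,\lambda_k)=f_k(x_k)+\langle\lambda_k,A_kx_k\rangle-\min_{y\in\mathcal X_k}\Big\{f_k(y)+\langle\lambda_k,A_ky\rangle+\tfrac\beta2\|y-x_k\|^2\Big\}\ge0.
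$$
Algorithm 1 descends, in both $x$ and $\lambda$, on
$$
\Phi(w)=f(x)+\langle\lambda,Bx\rangle+\tfrac\rho2\|Bx\|^2+\tfrac12\|P\lambda\|^2+\sum_k\Psi_k(x_k,\lambda_k).
$$
The role of its gradient is played by
$$
g^x=2\nabla f(x)+A^\top(2\lambda-P\lambda)+\rho A^\top Bx-\beta d,\qquad g^\lambda=Bx+P\lambda+Ad.
$$
The stationarity error of worker $k$ is
$$
s_k(w)=\operatorname{dist}\big(0,\ (g_k^x,g_k^\lambda)+N_{\mathcal X_k}(x_k)\times N_{\Lambda_k}(\lambda_k)\big).
$$

*Block $n$* of the directed link $(k,l)$ consists of the updates of $k$ after it sent message $n$ to $l$, up to and including the update that sends message $n+1$. That last update reads message $n$ from $l$. The earlier updates of the block use message $n-1$. Block $0$ is a single update.

Let $r_{k,l}(n)$ be the supremum of $\|r_{k,l}\|$ during block $n$. It is zero if the block never occurs, and $r_{k,l}(-1)=0$.

**Lemma 1.** *For every $\nu$, $\|Bx^\nu\|\le\delta$. Moreover,*
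$$
\sum_{\nu\ge1}\big(\beta\|x^\nu-x^{\nu-1}\|^2+\|\lambda^\nu-\lambda^{\nu-1}\|^2\big)+\tfrac12\sum_{(k,l)}\sum_n r_{k,l}(n)^2\le\tfrac14\rho\delta^2 .
$$

**Lemma 2.** *For every $k$ and $D$, the $(k,D)$-rounds satisfy*
$$
\sum_{j\ge1}\ \sup_{\nu\in\mathcal I_j}\ \sum_{l:\ \operatorname{dist}(k,l)\le D}s_l(w^\nu)^2=O(\rho^2).
$$
*Also, $\sum_l s_l(w^\nu)^2=O(\rho^2)$ for every $\nu$.*

The next lemma is the main step. It bounds the KKT residue of a region by the stationarity errors around it, even if distant errors are large.

**Lemma 3.** *Let $x\in\mathcal X$ with $\|Bx\|\le\delta$, and let $\lambda\in\prod_k\Lambda_k$. Then, for every $k$,*
$$
\Gamma_k(w)=O(\beta\sqrt K)\,E_k,\qquad E_k=\Big(\sum_l q^{2\operatorname{dist}(k,l)}s_l(w)^2\Big)^{1/2}.
$$

**Proof of Theorem 1.** By Lemma 1, Lemma 3 applies to every $w^\nu$. Split the sum defining $E_k$ at distance $D$, and bound the far part by the second claim of Lemma 2. This gives
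$$
\Gamma_k(w^\nu)\le O(\beta\sqrt K)\Big(\sum_{\operatorname{dist}(k,l)\le D}s_l(w^\nu)^2\Big)^{1/2}+O(\beta\rho\sqrt K)\,q^D.
$$
The first claim of Lemma 2 now gives (9), for $C$ large enough.

In part 1, $\Theta q^D\le\varepsilon/2$. Each offending round with $j\ge1$ therefore contributes more than $\varepsilon^2/4$ to (9).

In part 2, every $\nu_j$ is finite, and the terms of (9) tend to zero.

For part 3, note that the message counts in the two directions of a link differ by at most one. So part 2 applies with $D=\infty$, and $d$, $Bx$ and $P\lambda$ tend to zero. The iterates lie in a compact set. Since $N_{\mathcal X}$ has closed graph, passing to the limit in the optimality condition of (4) gives (2). ∎

## 7. Application: AC OPF Problem

**Proposition 2.** *Let each $f_k$ be $C^2$. Let each $\mathcal X_k$ be compact and defined by finitely many $C^2$ equalities and inequalities that satisfy LICQ at every point of $\mathcal X_k$. Suppose that (1) satisfies LICQ at every feasible point. Then Assumptions 1 and 2 hold.*

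*Proof.* By LICQ, every normal $n$ to $\mathcal X_k$ is a combination of active gradients, with nonnegative coefficients on the inequalities. By compactness, the coefficients are bounded by a fixed multiple of $\|n\|$. Taylor expansion of the active constraints then gives (6).

Enlarge $\eta$ so that, for $n_k'\in N_{\mathcal X_k}(y_k)$, evaluating these gradients at $x_k$ instead of $y_k$ changes $n_k'$ by at most $\eta\|n_k'\|\|x_k-y_k\|$.

Suppose that (7) fails with $\sigma=\delta=1/j$ for every $j$. By homogeneity we may take $\|u^j\|=1$. Along a subsequence, $u^j\to u$, and both $x^j$ and $y^j$ converge to a feasible point $\bar x$. For large $j$, the vector $A^\top u^j$ is within $1/j$ of the span of the gradients at $x^j$ of the local constraints active at $\bar x$. These gradients are independent at $\bar x$, so $A^\top u$ lies in their span at $\bar x$. But $A^\top u$ is a combination, with coefficients not all zero, of the gradients of the link equations. This contradicts LICQ. ∎

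AC OPF minimizes a quadratic generation cost subject to
$$
P_i-P_i^{\rm load}+\mathrm j\,(Q_i-Q_i^{\rm load})=V_i\sum_{i'}Y_{ii'}^*V_{i'}^*
$$
and to lower and upper limits on $P_i$, $Q_i$ and $|V_i|^2$. Use rectangular coordinates, and omit $P_i,Q_i$ at buses without generators.

Give each region one copy of each outside voltage that it needs, and one complex link equation between that copy and its original. To make $\mathcal X_k$ compact, confine each copy to a disc whose radius exceeds the corresponding voltage limit.

**Corollary 1.** *Fix the network, the partition and the costs. For almost all loads, limits and disc radii, Assumptions 1 and 2 hold. Hence Theorem 1 applies from every $x^0\in\mathcal X$ with sufficiently small boundary mismatch.*

*Proof.* Each real constraint other than the link equations has its own right-hand side among these parameters. Apply Sard's theorem to each of the finitely many subsets of constraints. For almost all parameters, LICQ then holds on every $\mathcal X_k$ and on the feasible set of the undivided problem.

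At a feasible point of (1), the discs are inactive. Eliminating the copies through the link equations shows that LICQ for (1) is equivalent to LICQ for the undivided problem. Now apply Proposition 2. ∎

This genericity argument is due to Spingarn and Rockafellar [17]. It was applied to OPF in [18].

## 8. Conclusions and Future Works

Under LICQ and from a nearly feasible start, each region reaches accuracy $\varepsilon$ at a pace set by the workers within logarithmic distance of it. The effect of a failed worker on the residues decays exponentially with distance.

The result has limits. It concerns a modified iteration with two regional solves per update, and it does not cover arbitrary flat starts. The constant $\Theta$ grows polynomially with $K$, and we do not claim that it or the radius is optimal. We have not run experiments or estimated $\sigma$ for real grids. Removing the dependence on $K$ is a natural next question.

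## Appendix A. The predictor

Fix a worker and drop its index. Let $\psi$ be the objective in (4) at $(x,\lambda)$, and let $y$ be the point returned. Since $\psi(y)\le\psi(x)$,
$$
\langle\lambda,Ad\rangle\ge\tfrac\beta2\|d\|^2-G\|d\|,\qquad\text{and hence}\qquad\beta\|d\|\le2M. \tag{11}
$$
Stationarity gives
$$
n^y:=\beta d-\nabla f(y)-A^\top\lambda\in N_{\mathcal X}(y),\qquad\|n^y\|\le3M. \tag{12}
$$
By (6) and (10), every $y'\in\mathcal X$ satisfies
$$
\psi(y')-\psi(y)\ge\tfrac12(\beta-L-3\eta M)\|y'-y\|^2\ge\tfrac\beta4\|y'-y\|^2. \tag{13}
$$
So $y$ is the unique global minimizer.

Let $(x^+,\lambda^+)=(x+\Delta x,\lambda+\Delta\lambda)$ be another point of $\mathcal X\times\Lambda$, with predictor $y^+$ and $d^+=x^+-y^+$. Put $\pi=A^\top\Delta\lambda-\beta\Delta x$. The new objective is
$$
\psi^+(y')=\psi(y')+\langle\pi,y'-y\rangle+\langle\Delta\lambda,Ay\rangle+\beta\langle d,\Delta x\rangle+\tfrac\beta2\|\Delta x\|^2.
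$$
Adding (13) for $\psi$ and for $\psi^+$ gives $\beta\|y^+-y\|\le2\|\pi\|$. Hence
$$
\beta\|d^+-d\|\le3\beta\|\Delta x\|+2a\|\Delta\lambda\|. \tag{14}
$$
Also by (13), $\psi(y')+\langle\pi,y'-y\rangle\ge\psi(y)-\|\pi\|^2/\beta$. For $\beta\ge6a^2$ we have $\|\pi\|^2/\beta\le\frac32\beta\|\Delta x\|^2+\frac12\|\Delta\lambda\|^2$, and more precisely
$$
\langle\Delta\lambda,A\Delta x\rangle-\tfrac\beta2\|\Delta x\|^2+\tfrac1\beta\|\pi\|^2
=\tfrac\beta2\|\Delta x\|^2-\langle\Delta\lambda,A\Delta x\rangle+\tfrac1\beta\|A^\top\Delta\lambda\|^2
\le\beta\|\Delta x\|^2+\tfrac12\|\Delta\lambda\|^2.
$$
Substituting the resulting lower bound on $\min\psi^+$ into the definition of $\Psi$ gives
$$
\Psi(x^+,\lambda^+)-\Psi(x,\lambda)\le f(x^+)-f(x)+\langle A^\top\lambda-\beta d,\Delta x\rangle+\langle Ad,\Delta\lambda\rangle+\beta\|\Delta x\|^2+\tfrac12\|\Delta\lambda\|^2. \tag{15}
$$

## Appendix B. Proof of Lemma 1

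We have $\Phi=\sum_k(f_k+\Psi_k)+\sum_{\{k,l\}}h(v_{k,l},v_{l,k})$. Here, for $v=(\sqrt\rho\,p,\lambda)$ and $v'=(\sqrt\rho\,p',\lambda')$,
$$
h(v,v')=\tfrac12\langle\lambda-\lambda',p-p'\rangle+\tfrac\rho4\|p-p'\|^2+\tfrac14\|\lambda+\lambda'\|^2.
$$
The part of $h$ that involves both arguments is $\langle v,Wv'\rangle$, where
$$
W=\tfrac12\begin{pmatrix}-I&-\rho^{-1/2}I\\-\rho^{-1/2}I&I\end{pmatrix},\qquad\|W\|\le1.
$$

**One update.** Hold $v'$ at the stored value $\hat v$. Since $\rho\ge1$, changing $(p,\lambda)$ by $(\Delta p,\Delta\lambda)$ changes $h$ by at most
$$
\langle\lambda-\hat\mu,\Delta p\rangle+\tfrac\rho2\big(\|p+\Delta p-\hat z\|^2-\|p-\hat z\|^2\big)+\langle p-\hat z+\hat\mu,\Delta\lambda\rangle+\tfrac12\|\Delta\lambda\|^2.
$$
Sum this over the links of $k$, and add (15) and the change in $f_k$. By (5), the function $f_k+\Psi_k+\sum_l h(v_{k,l},\hat v_{l,k})$ changes by at most
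$$
U_k(x_k^+)-U_k(x_k)+V_k(\lambda_k^+)-V_k(\lambda_k)-\beta\|\Delta x\|^2-\|\Delta\lambda\|^2.
$$
Let $r_k^+$ be the record after step 4. Then $H_k(x_k,\lambda_k)=2\|r_k\|^2$ and $H_k(x_k^+,\lambda_k^+)=2\|r_k^+\|^2$. Step 3 does not increase its objectives. Replacing the stored values by the true ones therefore gives
$$
\Delta\Phi\le-\beta\|\Delta x\|^2-\|\Delta\lambda\|^2-2\big(\|r_k^+\|^2-\|r_k\|^2\big)+\sum_l\langle\Delta v_{k,l},W(v_{l,k}-\hat v_{l,k})\rangle. \tag{16}
$$

**One link.** Truncate the execution after $\nu$ updates and fix a link $\{k,l\}$. We use the following notation for worker $k$, with primes for worker $l$.

- $u_n$ is message $n$ from $k$ to $l$. If it has not been sent, $u_n$ is the current value of $v_{k,l}$.
- $\tilde u_n$ is the value of $v_{k,l}$ after those updates of block $n$ that used message $n-1$. It equals $u_n$ if there are none.
- $\varrho_n$ is the largest norm of the record in the truncated block $n$.

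Both $\|u_{n+1}-u_n\|$ and $\|\tilde u_n-u_n\|$ are at most $\varrho_n$. Summing over the updates of block $n$,
$$
\sum\langle\Delta v_{k,l},W\hat v_{l,k}\rangle=\langle u_{n+1}-u_n,Wu_n'\rangle-\langle\tilde u_n-u_n,W(u_n'-u_{n-1}')\rangle,
$$
where the last term is absent for $n=0$. The same identity holds for worker $l$.

The terms $\langle\Delta v_{k,l},Wv_{l,k}\rangle$ of both workers add up to the total change of $\langle v_{k,l},Wv_{l,k}\rangle$. This change equals $\sum_n\big(\langle u_{n+1},Wu_{n+1}'\rangle-\langle u_n,Wu_n'\rangle\big)$. So the total contribution of the link to the last term of (16) is
$$
\begin{aligned}
\sum_n\Big(&\langle u_{n+1}-u_n,W(u_{n+1}'-u_n')\rangle+\langle\tilde u_n-u_n,W(u_n'-u_{n-1}')\rangle+\langle\tilde u_n'-u_n',W(u_n-u_{n-1})\rangle\Big)\\
&\le\sum_n(\varrho_n\varrho_n'+\varrho_n\varrho_{n-1}'+\varrho_n'\varrho_{n-1})\le\tfrac32\sum_n(\varrho_n^2+\varrho_n'^2).
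\end{aligned}
$$
The record terms in (16) telescope within each block. For this link they sum to $-2\sum_n(\varrho_n^2+\varrho_n'^2)$.

**Summation.** Let $\mathcal D_\nu$ be the left side of the inequality in Lemma 1 for the truncated execution. We have shown that $\Phi(w^\nu)+\mathcal D_\nu\le\Phi(w^0)$.

Put $f_*=\min_{\mathcal X}f$. Since $\lambda^0=0$ and $\Psi_k(x_k^0,0)\le G$,
$$
\Phi(w^0)\le f_*+2KG+\tfrac18\rho\delta^2.
$$
Since $\|\lambda^\nu\|^2\le KmR^2$, Young's inequality gives
$$
\Phi(w^\nu)\ge f_*+\tfrac\rho4\|Bx^\nu\|^2-KmR^2/\rho.
$$
By (10), $2KG+KmR^2/\rho\le\rho\delta^2/8$ for large $c$. Thus $\frac\rho4\|Bx^\nu\|^2+\mathcal D_\nu\le\frac14\rho\delta^2$ for every $\nu$. Both claims follow. ∎

## Appendix C. Proof of Lemma 2

Suppose that worker $l$ has completed an update by count $\nu$. Let $(\Delta x,\Delta\lambda)$ be the increments of its last such update. For each neighbor $i$, let $n_i$ be the block of $(l,i)$ that contains this update.

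The update used message $n_i-1$ or $n_i$ from $i$. By count $\nu$, worker $l$ has sent at most message $n_i+1$ to $i$. So $i$ has sent at most message $n_i+2$. Hence
$$
\|v_{i,l}^\nu-\hat v_{i,l}\|\le\sum_{n=n_i-1}^{n_i+2}r_{i,l}(n),\qquad\|\Delta v_{l,i}\|\le2r_{l,i}(n_i). \tag{17}
$$
Put $\tilde z=(PAx^\nu)_l-\hat z_l$ and $\tilde\mu=(P\lambda^\nu)_l-\hat\mu_l$, where the hatted values are those used in the update. On link $i$, the pair $(\sqrt\rho\,\tilde z,\tilde\mu)$ is half the sum of the two vectors in (17).

Apply Fermat's rule and the sum rule for locally Lipschitz functions [16] to step 3. They give a subgradient $(\xi^x,\xi^\lambda)$ of $H_l$ with respect to $v_l$ such that $(g_l^x,g_l^\lambda)(w^\nu)$ plus a suitable normal vector has the components
$$
\begin{aligned}
&A_l^\top\big(2\Delta\lambda-\tilde\mu-\rho\tilde z-\sqrt\rho\,\xi^x\big)-\beta(d_l^+-d_l)-4\beta\Delta x,\\
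&A_l(\Delta x+d_l^+-d_l)-\tilde z+\tilde\mu-4\Delta\lambda-\xi^\lambda.
\end{aligned}
$$
On link $i$, this subgradient has norm at most $4r_{l,i}(n_i)$. By (14), (17) and $\beta\le\rho$,
$$
s_l(w^\nu)^2\le O(\rho)\Big[\beta\|\Delta x\|^2+\|\Delta\lambda\|^2+\sum_i\Big(r_{l,i}(n_i)^2+\sum_{n=n_i-1}^{n_i+2}r_{i,l}(n)^2\Big)\Big]. \tag{18}
$$

Now choose any one count from each nonempty round $\mathcal I_j$ with $j\ge1$, and let $\operatorname{dist}(k,l)\le D$. Between the counts chosen in rounds $j$ and $j+3$, worker $l$ sends at least two messages on each link. So its last update changes, and every $n_i$ strictly increases.

Sum (18) over these $j$ and $l$. Each term of the sum in Lemma 1 then appears at most an absolute constant number of times. The total is $O(\rho^2)$ for every choice of counts, which proves the first claim.

For the second claim, note that the entries of $2\lambda-P\lambda$ lie in $[-2R,2R]$. With (11), this gives
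$$
\|g_l^x\|\le4M+a\rho\|(Bx)_l\|,\qquad\|g_l^\lambda\|\le O(M)+\|(Bx)_l\|. \tag{19}
$$
Taking the normal vectors to be zero, we get $\sum_l s_l^2=O(KM^2+\rho^2\delta^2)=O(\rho^2)$. ∎

## Appendix D. Proof of Lemma 3

Write $b=Bx\in\mathcal Z^\perp$ and $\mu=P\lambda\in\mathcal Z$. Choose normals $n^x,n^\lambda$ that attain the distances $s_l$, and put $e^x=g^x+n^x$ and $e^\lambda=g^\lambda+n^\lambda$. Eliminating $A^\top\lambda$ with (12) gives
$$
e^x=2\big(\nabla f(x)-\nabla f(y)\big)+\beta d-A^\top\mu+\rho A^\top b+n^x-2n^y, \tag{20}
$$
$$
e^\lambda=b+\mu+Ad+n^\lambda. \tag{21}
$$

**Step 1: weights.** Fix $k$ and put $t=1-q=\sigma/(100a)$. Let $\Omega$ multiply the block of worker $l$ by $\omega_l=q^{\operatorname{dist}(k,l)}$. It commutes with $A$ and $A^\top$ and preserves the normal cones. Write
$$
[u,v]=\langle\Omega u,\Omega v\rangle,\qquad|u|=\|\Omega u\|,\qquad E=E_k,\qquad S=|d|+E.
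$$
Then $|e^x|\le E$ and $|e^\lambda|\le E$.

The weights of two neighbors differ by at most $t$ times the larger one. Computing link by link gives $\|P\Omega u\|\le t|u|$ for $u\in\mathcal Z^\perp$, and $\|Q\Omega v\|\le t|v|$ for $v\in\mathcal Z$. Consequently
$$
\pm[u,v]\le2t\,|u|\,|v|\qquad(u\in\mathcal Z^\perp,\ v\in\mathcal Z). \tag{22}
$$

By (10) and (11), $\|d_l\|\le\delta$ for every $l$. So we may apply (7) to $Q\Omega u$, $\Omega n$ and $\Omega n'$. Use $\|Q\Omega u\|\ge(1-t)|u|$ and $\sigma(1-t)-at\ge\sigma/2$. If all $\|n_l'\|\le6M$, we obtain
$$
\tfrac\sigma2|u|\le|A^\top u+n-n'|+6\eta M|d|\qquad\big(u\in\mathcal Z^\perp,\ n\in N_{\mathcal X}(x),\ n'\in N_{\mathcal X}(y)\big). \tag{23}
$$

**Step 2: the mismatches.** If an entry of $n^\lambda$ is positive, the corresponding entry of $\lambda$ equals $R$. The neighbor's entry is at least $-R$, so that entry of $\mu$ is nonnegative. The negative case is symmetric. Hence there is no cancellation in $\mu+n^\lambda$, and (21) gives
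$$
\max\{|\mu|,|n^\lambda|\}\le E+|b|+a|d|.
$$
Apply (23) with $u=\rho b$, $n=n^x$ and $n'=2n^y$. By (20),
$$
\tfrac\sigma2\rho|b|\le E+(\beta+2L+6\eta M)|d|+a\big(E+|b|+a|d|\big).
$$
For large $c$, (10) then yields
$$
\rho|b|\le\frac{3\beta}{\sigma}S,\qquad|b|=O(1/c)\,S,\qquad\max\{|\mu|,|n^\lambda|\}\le2aS. \tag{24}
$$

**Step 3: the box.** Apply (23) with $u=-Q\lambda$, $n=0$ and $n'=n^y$. By (12), $A^\top u-n^y=A^\top\mu+\nabla f(y)-\beta d$. Since $|\nabla f(y)|\le G\sqrt K$, we get
$$
|\lambda|\le|Q\lambda|+|\mu|\le J:=\frac3\sigma\big(\beta S+G\sqrt K\big).
$$
Take the weighted product of (21) with $\lambda$. We have $[\lambda,n^\lambda]\ge0$, and (22) gives $[\lambda,\mu]\ge-2t|Q\lambda||\mu|$. Using (11) in each block,
$$
\tfrac\beta2|d|^2\le G\sqrt K\,|d|+J\,\big(E+|b|+4atS\big). \tag{25}
$$

Suppose first that $E\le\sigma|d|/100$. Then $S\le1.01|d|$, and the last bracket in (25) is at most $0.06\,\sigma|d|$ for large $c$. Therefore
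$$
\tfrac12\beta|d|\le1.18\,G\sqrt K+0.18\,\beta S,
$$
which gives $\beta S\le4G\sqrt K$. Since $\omega_k=1$, it follows that $\|\lambda_k\|\le J\le15G\sqrt K/\sigma<R$. So $n_k^\lambda=0$.

If instead $E>\sigma|d|/100$, then $\|n_k^\lambda\|\le2aS=O(E)$.

In both cases $\|n_k^\lambda\|=O(E_k)$. The center $k$ was arbitrary, so this bound holds for every worker. The triangle inequality for graph distance gives $q^{\operatorname{dist}(k,l)}E_l\le E_k$. Hence
$$
|n^\lambda|=O(\sqrt K)\,E. \tag{26}
$$

**Step 4: the predictor step.** Take the weighted product of (20) with $d$:
$$
\beta|d|^2=[e^x,d]-2[\nabla f(x)-\nabla f(y),d]+[\mu,Ad]+2[n^y,d]-[n^x,d]-\rho[b,Ad].
$$
The first three terms are $O(S^2)$. By (6), the fourth is at most $3\eta M|d|^2$.

For the fifth term, (19) gives $\|n_l^x\|\le4M+a\rho\|b_l\|+\|e_l^x\|$. Using (6), $\|d_l\|\le2M/\beta$ and (24),
$$
-[n^x,d]\le2\eta M|d|^2+\frac{\eta M}{\beta}\big(a\rho|b|+E\big)|d|=O(M)\,S^2.
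$$
For the last term, use (21), (22), (24) and (26):
$$
\begin{aligned}
-\rho[b,Ad]&=\rho\,[b,\ b+\mu+n^\lambda-e^\lambda]\\
&\le\frac{3\beta}{\sigma}S\,\big(|b|+4atS+O(\sqrt K)E\big)\\
&\le\beta\big(0.12+O(1/c)\big)S^2+O(\beta\sqrt K)\,ES.
\end{aligned}
$$
Divide by $\beta$. For large $c$, we obtain $|d|^2\le\frac14S^2+O(\sqrt K)ES$. Since $|d|^2\ge S^2-2ES$, it follows that $S=O(\sqrt K)E$.

Finally, $\omega_k=1$ and (24) give
$$
\Gamma_k\le\beta|d|+|b|+|\mu|=O(\beta)\,S=O(\beta\sqrt K)\,E_k.\qquad∎
$$

## Appendix E. Proof of Proposition 1

**The problem.** Take the complete graph on four workers and $f=0$. For $k=1,2,3$, let $A_k=I$ and
$$
\mathcal X_k=\{(\xi,\xi',0):(\xi-1)^2+(\xi'-1)^2=2\}.
$$
The first two coordinates are shared with the other two workers of the triangle $\{1,2,3\}$. The third is shared with worker 4. Let $\mathcal X_4$ be the unit sphere in $\mathbb R^4$, with its $k$-th coordinate shared with worker $k$.

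At a feasible point, $x_4=(0,0,0,\pm1)$, and the value $z_e$ on each triangle link $e$ satisfies $(z_e-1)^2=1$.

To check LICQ, let $u\in\mathcal Z^\perp$ with $A^\top u$ normal to $\mathcal X$. The condition at worker 4 forces $u$ to vanish on its links. On the triangle, the ratio $u_{k,e}/(z_e-1)$ is the same on both links of a worker and changes sign across each link. The cycle is odd, so $u=0$.

Proposition 2 now gives Assumptions 1 and 2. Start from the feasible point $x_1=x_2=x_3=0$, $x_4=(0,0,0,1)$.

**The schedule.** Every worker updates once per slot. Messages to and from worker 4 arrive at once, so every worker always has a new message. On the triangle, the messages of slots $2n-1$ and $2n$ arrive together at the end of slot $2n+2$, and the newer one is used.

Start with $\lambda=0$. Let $z=z_0\ne0$ on the triangle links and $z=0$ on the others. On the links of worker 4, all quantities stay zero.

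**The run.** By symmetry, all triangle links carry the same values $z$ and $u=\lambda/\rho$. The $x$-step projects $(z-u,z-u,0)$ onto $\mathcal X_k$. The result is $0$ as long as $z-u<1$.

Let $(u_n,z_n)$ be the values after slot $2n$, and put $\gamma=\rho/(2\rho+\alpha)\in(0,\frac12]$. Then $(u_1,z_1)=(-2z_0,z_0)$. For $n\ge1$, (3) gives
$$
u_{n+1}=u_n-2z_n,\qquad z_{n+1}=(1-2\gamma)z_n+\gamma(u_{n+1}+u_n)=2\gamma u_n+(1-4\gamma)z_n.
$$
This linear map has determinant $1$ and trace $2-4\gamma\in[0,2)$. It is conjugate to a rotation, so the orbit stays on an ellipse around the origin. The values after odd slots, $(u_n-z_n,z_n)$, lie on another such ellipse. Both ellipses scale with $z_0$, so $z-u<1$ holds throughout when $|z_0|$ is small.

A limit point satisfying $z=Ax$ and $P\lambda=0$ would have $(u,z)=(0,0)$, which lies on neither ellipse. ∎
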